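# Sensitivity Limits and Worst-Case LMI Conservatism for the Reduced Dynamics of Low-Gain Integral Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-gain integral controllers can be designed by applying linear matrix inequalities (LMIs) to a static reduced model of the plant. We determine how far the resulting incremental $\mathscr L_2$-gain bounds can be improved. The model has an additive output disturbance, may vary in time, and has its Jacobian in a compact convex set. The competitors are strictly proper error-feedback controllers with integral action, which may be nonlinear, time-varying or infinite-dimensional.

For square models we prove a lower bound valid for all such controllers. For scalar slopes with ratio $\kappa$ it equals $(\kappa+1)/(2\sqrt\kappa)$, and a pure integrator attains it. In any dimensions, if the best achievable gain is $\gamma<\sqrt2$, then the best LMI bound is at most $\gamma^2/(2-\gamma^2)$. High-dimensional examples show that this function is sharp. For every $\gamma>\sqrt2$ there is a smooth time-invariant model on which a plain integrator has gain at most $\gamma$, although the LMI is infeasible for every gain matrix and every multiplier.

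**Index Terms.** Integral control, performance limitations, incremental gain, linear matrix inequalities, contraction.

## I. Introduction

An integral loop is often added to a stable system, such as a power grid, about which little is known beyond its steady-state behavior. The loop removes constant disturbances but may amplify others. When a design tool returns a poor bound on this amplification, the engineer needs to know whether to blame the tool, the controller structure, or the plant.

For a known LTI plant the answer is simple. Consider the controller
$$\dot\eta=-\varepsilon e,\qquad u=K\eta. \tag{1}$$
For small $\varepsilon>0$ one replaces the plant by the reduced model $e=G(0)u-w$. If $G(0)$ has full row rank, Davison's gain $K=G(0)^\dagger$ [2] gives the sensitivity $s/(s+\varepsilon)$. Its peak is one, and no strictly proper controller does better.

For nonlinear plants, Desoer and Lin [3] proved low-gain stability when the steady-state map is strongly monotone. Simpson-Porco [1] relaxed this to contraction of the reduced dynamics. He also gave LMIs that bound the incremental $\mathscr L_2$-gain of those dynamics and optimize it over $K$. In a scalar example with slope ratio $\kappa$, he identified $(\kappa+1)/(2\sqrt\kappa)$, up to normalization, as the best bound that his LMI can certify. Later work treats input constraints [4] and neural network models [5]. These results give sufficient conditions, and leave open what another certificate or another controller could achieve.

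The nonlinear performance limitations in [6], [7] stem from nonminimum-phase behavior, which the square invertible models below do not have. Scaled relative graphs [8], [9] give upper bounds on the incremental gain of a given loop. Quadratic Lyapunov functions are known to be conservative for switched systems [10], with a loss that can grow with the dimension [11]. Closest in aim is Zhao [12], who shows that quadratic certificates give the exact stabilizing PI and PID gains for two classes of uncertain MIMO systems, and that this fails for other classes. That work concerns stability within a fixed controller structure.

*Contributions:* We compare the LMI design of [1] with all strictly proper error-feedback controllers having integral action, as defined in Assumption 2.1. All results concern the reduced model with an additive disturbance.

First, Section III gives a lower bound for square, possibly time-varying models. It matches the LMI bound for slope-restricted, Desoer–Lin and additive Lipschitz uncertainty. We also give a version for time-invariant models and smooth controllers, which shows that the bound in the scalar example of [1] is exact when its slope bounds are tight.

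Second, Section IV finds the exact worst-case conservatism of the LMI over all dimensions. If the optimal gain is written as $\sec\theta$ with $\theta<\pi/4$, the LMI loses at most a doubling of $\theta$. This is sharp, and for $\theta>\pi/4$ the LMI can be infeasible.

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\|\cdot\|_T$ for the norm of $\mathscr L_2[0,T]$. The prefix $\Delta$ denotes the difference of two signals. The planar rotation through $\alpha$ is $R(\alpha)$. If $\varphi$ is $C^1$ with bounded Jacobian $\varphi'$, then $\mathcal J_\varphi$ is the closed convex hull of the values of $\varphi'$. The infimum of the empty set is $\infty$.

## II. Problem Setup and Assumptions

Let $\mathcal J\subset\mathbb R^{p\times m}$ be nonempty, compact and convex. The reduced model is
$$e(t)=\varphi(t,u(t))-w(t),\qquad \varphi\in\Pi(\mathcal J). \tag{2}$$
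Here $\Pi(\mathcal J)$ consists of the maps that are measurable in $t$ and $C^1$ in $u$, with $\partial\varphi/\partial u\in\mathcal J$ and $\varphi(\cdot,0)$ bounded. Time dependence represents drifting parameters or input disturbances. The certificate of [1] covers it, since the underlying inequality holds pointwise in time. By the mean value theorem, two solutions of (2) satisfy $\Delta e=J(t)\Delta u-\Delta w$ with $J(t)\in\mathcal J$.

A controller with fixed initial state is a causal map $u=\mathcal C(e)$ from $\mathscr L_{2e}^p$ to $\mathscr L_{2e}^m$.

**Assumption 2.1 (Admissible Controllers).**

- **(A1)** For each $T$, the map $\mathcal C$ is continuous on $\mathscr L_2[0,T]$ and sends bounded sets to relatively compact sets.
- **(A2)** The loop has a unique solution for each $\varphi\in\Pi(\mathcal J)$ and $w\in\mathscr L_{2e}^p$.
- **(A3)** For some $J_0\in\mathcal J$, the loop with $e=J_0u-w$ satisfies $T^{-1}\|e\|_T^2\to0$ for every constant $w$.

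Condition (A1) is our definition of strict properness. It holds for $\dot x=f(t,x,e)$, $u=k(t,x)$ with globally Lipschitz $f$ and $k$, and is preserved by delays. Some such condition is needed, because instantaneous high-gain feedback around a static model can make the sensitivity arbitrarily small. Condition (A3) asks for integral action on one nominal plant.

A loop has *gain at most $\gamma$* if
$$\|\Delta e\|_T\le\gamma\|\Delta w\|_T \tag{3}$$
for all $T$ and all pairs of solutions. Let $\gamma_{\rm opt}(\mathcal J)$ be the infimum of those $\gamma$ for which one admissible controller satisfies (3) for all $\varphi\in\Pi(\mathcal J)$.

Let $\gamma_{\rm lmi}(\mathcal J)$ be the infimum of those $\gamma$ for which some $K$ and $P\succ0$ satisfy
$$-2\xi^{\mathsf T}Pe+|e|^2\le\gamma^2|JK\xi-e|^2\qquad\text{for all }\xi,e\in\mathbb R^p,\ J\in\mathcal J. \tag{4}$$

**Lemma 2.2 (Geometry of Storage Functions).** Let $\gamma=\sec\theta$ with $0<\theta<\pi/2$.

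(i) For $z,c\in\mathbb R^p$ and $y=c\cos^2\theta$, the following are equivalent:

- (a) $-2c^{\mathsf T}e+|e|^2\le\gamma^2|z-e|^2$ for all $e$;
- (b) $|z-c|\le|c|\sin\theta$;
- (c) $|z-y|\le|z|\sin\theta$.

(ii) Let $V\ge0$ be $C^1$ with $V(0)=0$. If (b) holds with $z=JK\xi$ and $c=\frac12\nabla V(\xi)$ for all $\xi$ and all $J\in\mathcal J$, then (1) has gain at most $\gamma$ on $\Pi(\mathcal J)$ for every $\varepsilon>0$.

(iii) Let $\rho=\rho(\mathcal J)=\inf_K\max_{J\in\mathcal J}\|JK-I\|\in[0,1]$. Then
$$\gamma_{\rm opt}\le\gamma_{\rm lmi}=(1-\rho^2)^{-1/2}.$$
Moreover, $\rho<1$ if and only if some $K$ and $P\succ0$ satisfy the Euclidean contraction condition $PJK+(PJK)^{\mathsf T}\succ0$ on $\mathcal J$.

*Proof:* Put $r=\sin\theta$. Part (i) follows from the identities
$$\gamma^2|z-e|^2-|e|^2+2c^{\mathsf T}e=\gamma^2\Big|re-\frac{z-y}{r}\Big|^2+|c|^2-\frac{|z-c|^2}{r^2} \tag{5}$$
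and $r^2|z|^2-|z-y|^2=(1-r^2)(r^2|c|^2-|z-c|^2)$.

For (ii), condition (a) gives $\varepsilon^{-1}\frac{d}{dt}V(\Delta\eta)\le\gamma^2|\Delta w|^2-|\Delta e|^2$. Integrate from $\Delta\eta(0)=0$.

For (iii), taking $\xi=0$ in (4) shows $\gamma_{\rm lmi}\ge1$. By (i), inequality (4) is equivalent to $\|JKP^{-1}-I\|\le\sin\theta$ on $\mathcal J$, which gives the formula. If $\|JK-I\|<1$ on $\mathcal J$, the contraction condition holds with $P=I$, and (1) is admissible. Part (ii) with $V=|\xi|^2$ then gives $\gamma_{\rm opt}\le\gamma_{\rm lmi}$. Conversely, the contraction condition and compactness give $\max_J\|tJKP^{-1}-I\|<1$ for small $t>0$. $\square$

**Remark 2.3 (Relation to the LMI of [1]).** Any solution of the LMI in [1, Theorem 4.1] yields (4) if its linear fractional model covers the linear maps in $\mathcal J$. To see this, drop the nonnegative multiplier term from its quadratic form. When $m=p$, it suffices that the model cover one map $\varphi$ with $\mathcal J_\varphi=\mathcal J$. Strictness then makes $K$ invertible, secants converge to Jacobians, and (b) is closed and convex in $z$.

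Conversely, suppose $\|JK-I\|\le r_0<\sin\theta$ on $\mathcal J$. Model $\eta\mapsto\varphi(t,K\eta)$ as the identity plus an $r_0$-Lipschitz map. By (5) with $c=\xi$, that LMI holds for every $\gamma>\sec\theta$, with $P=I$ and multiplier $\mathrm{diag}(-I,r_0^2I)/\sin^2\theta$. Thus $\gamma_{\rm lmi}$ is the best bound that the method gives over all gains, models and multipliers. $\square$

## III. A Lower Bound for All Admissible Controllers

Let $\Lambda(\mathcal J)$ be the infimum of those $\gamma\ge1$ for which
$$\sum_i\lambda_i|J_iu|^2\le\gamma^2|\bar Ju|^2,\qquad \bar J=\sum_i\lambda_iJ_i, \tag{6}$$
for all $u$ and all finite convex combinations of matrices $J_i\in\mathcal J$.

**Theorem 3.1 (Cost of Integral Action).** If $m=p$, then $\gamma_{\rm opt}(\mathcal J)\ge\Lambda(\mathcal J)$.

The reason is that a strictly proper controller responds only to the mean of a rapidly switching Jacobian. Integral action forces it to invert that mean, while the error energy depends on the mean square. We record three cases of equality before giving the proof.

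**Corollary 3.2 (Optimality of the Pure Integrator).** Let $m=p$, $0<\mu\le L$ and $\kappa=L/\mu$. For each set below, $\gamma_{\rm opt}=\gamma_{\rm lmi}$, and (1) attains this value.

| Set $\mathcal J$ | Optimal gain | $K$ |
|---|---|---|
| $J=J^{\mathsf T}$, $\mu I\preceq J\preceq LI$ | $(\kappa+1)/(2\sqrt\kappa)$ | $2I/(\mu+L)$ |
| $J+J^{\mathsf T}\succeq2\mu I$, $\lVert J\rVert\le L$, with $p\ge2$ | $\kappa$ | $\mu I/L^2$ |
| $J=F+XH$, $\lVert X\rVert\le1$, with $r=\lVert HF^{-1}\rVert<1$ | $(1-r^2)^{-1/2}$ | $F^{-1}$ |

*Proof:* The listed gains bound $\|JK-I\|$ by $(\kappa-1)/(\kappa+1)$, $(1-\kappa^{-2})^{1/2}$ and $r$, respectively. Lemma 2.2 gives the upper bounds.

For the lower bounds we test (6). In the first case, give $\mu I$ and $LI$ the weights $L/(\mu+L)$ and $\mu/(\mu+L)$. The mean square is $\mu L$ and the mean is $2\mu L/(\mu+L)$. In the second, give equal weights to $\mathrm{diag}(LR(\pm\psi),\mu I)$, where $\cos\psi=1/\kappa$, and let $u$ be the first coordinate vector. In the third, choose $u\ne0$ with $|Hu|=r|Fu|$. Then $Ju=(1\pm r)Fu$ for suitable $X$, and the first computation applies. $\square$

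The first value is the square root of the Kantorovich constant, whose expression as a secant goes back to Gustafson [13]. Averaging by fast oscillation is the classical dither idea [14], and ratios of variance to squared mean also govern stabilization over fading channels [15].

The difficulty here is that a nonlinear controller may detect a dither and change its behavior. We therefore apply many small, nearly orthogonal dithers, whose sum is too small to detect.

**Lemma 3.3 (Variance Inequality).** Let $m,p$ be arbitrary. Suppose $\mathcal C$ satisfies (A1)–(A2) and has gain at most $\gamma$ on $\Pi(\mathcal J)$. Then $\gamma\ge1$. For any signals $e,e'$, put $\Delta e=e'-e$ and $\Delta u=\mathcal C(e')-\mathcal C(e)$. Every convex combination as in (6) satisfies
$$\sum_i\lambda_i\|(J_i-\bar J)\Delta u\|_T^2\le(\gamma^2-1)\|\bar J\Delta u-\Delta e\|_T^2. \tag{7}$$

*Proof:* Let $u=\mathcal C(e)$, $u'=\mathcal C(e')$ and $\bar\omega=\bar J\Delta u-\Delta e$. Choose any $\omega_i\in\mathscr L_2[0,T]$ with $\sum_i\lambda_i\omega_i=\bar\omega$, and define
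$$\Psi(v)=\sum_i\lambda_i\|J_iv-\omega_i\|_T^2,\qquad B=\gamma^2\sum_i\lambda_i\|\omega_i\|_T^2.$$
We first prove that
$$\Psi(\Delta u)\le B. \tag{8}$$
Let $\sigma$ be a 1-periodic step function that equals $i$ for a fraction $\lambda_i$ of its period, and set $\sigma_n(t)=\sigma(nt)$. The indicator of $\{\sigma_n=i\}$ converges weak-$*$ to $\lambda_i$.

*Step #1 — One Small Dither:* Fix an integer $N$ and a pair $u_j=\mathcal C(e_j)$. This pair solves the loop with plant gain $J_{\sigma_n(t)}$ and disturbance $J_{\sigma_n}u_j-e_j$. Add $\omega_{\sigma_n}/N$ to the disturbance, and let $e^{(n)}$ be the new error. With $v_n=N(\mathcal C(e^{(n)})-u_j)$, we have
$$N(e^{(n)}-e_j)=J_{\sigma_n}v_n-\omega_{\sigma_n}=\bar Jv_n-\bar\omega+g_n,$$
where the last equality defines $g_n$. By (3),
$$\|J_{\sigma_n}v_n-\omega_{\sigma_n}\|_T^2\le\gamma^2\|\omega_{\sigma_n}\|_T^2\to B.$$
So $e^{(n)}$ is bounded, and by (A1) a subsequence of $v_n$ converges strongly to some $v$. Along this subsequence the left side tends to $\Psi(v)$, so $\Psi(v)\le B$. Also, $g_n\to0$ weakly, and
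$$\|g_n\|_T^2\to\Psi(v)-\|\bar Jv-\bar\omega\|_T^2\le B.$$
Given any $G_j\in\mathscr L_2[0,T]$, we can therefore choose $n$ with
$$\Psi(v_n)\le B+1/N,\qquad \|G_j+g_n\|_T^2\le\|G_j\|_T^2+B+1.$$
Set $e_{j+1}=e^{(n)}$, $u_{j+1}=\mathcal C(e_{j+1})$ and $G_{j+1}=G_j+g_n$.

*Step #2 — Summing the Dithers:* Apply Step #1 $N$ times, starting from $e_0=e$ and $G_0=0$. Each application increases $\bar Ju_j-e_j$ by $(\bar\omega-g_n)/N$. Hence
$$\bar Ju_N-e_N=\bar Ju'-e'-G_N/N,\qquad \|G_N/N\|_T^2\le(B+1)/N. \tag{9}$$
Applying (3) to the constant plant $\bar J$ shows that $e_N\to e'$ as $N\to\infty$. By continuity, $u_N\to u'$. Now $u_N-u$ is the average of the $N$ selected signals $v_n$, and $\Psi$ is convex. Thus $\Psi(u_N-u)\le B+1/N$, which gives (8) in the limit.

*Step #3 — Choosing the Disturbance:* Taking $e=e'$ and $\omega_1=-\omega_2\ne0$ with equal weights gives $\gamma\ge1$. For $\gamma>1$, choose
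$$\omega_i=\bar\omega-\frac{(J_i-\bar J)\Delta u}{\gamma^2-1}.$$
If $D$ denotes the left side of (7), then (8) reads
$$\|\Delta e\|_T^2+\frac{\gamma^4D}{(\gamma^2-1)^2}\le\gamma^2\|\bar\omega\|_T^2+\frac{\gamma^2D}{(\gamma^2-1)^2}. \tag{10}$$
This implies (7). The case $\gamma=1$ follows by a limit from above. $\square$

*Proof of Theorem 3.1:* Take an admissible controller with gain at most $\gamma$. The matrix $J_0$ is invertible, since otherwise some component of $e$ would be unaffected by $u$, contrary to (A3). Fix $u\in\mathbb R^p$ and compare the nominal responses to $w=0$ and $w=J_0u$. They satisfy $\Delta u=u+J_0^{-1}\Delta e$ and $T^{-1}\|\Delta e\|_T^2\to0$. Dividing (7) by $T$ and letting $T\to\infty$ gives
$$\sum_i\lambda_i|(J_i-\bar J)u|^2\le(\gamma^2-1)|\bar Ju|^2,$$
which is (6). $\square$

If every matrix in $\mathcal J$ is invertible, then (9) and $e_N\to e'$ already give $u_N\to u'$. Continuity can then be dropped from (A1).

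### A. Time-Invariant Plants

If $\varphi$ is known, time-invariant and invertible, the feedback $u=\varphi^{-1}(\eta)$ has gain one. A lower bound against nonlinear controllers therefore needs some uncertainty. For smooth controllers it is enough that the scale $h$ in $\varphi_h(u)=h\varphi(u/h)$ be unknown. The incremental quadratic constraints of [1] are invariant under this rescaling.

**Theorem 3.4 (Lower Bound without Time Variation).** Let $\varphi:\mathbb R^p\to\mathbb R^p$ be $C^1$ with bounded Jacobian. Consider the controller $\dot x=f(x,e)$, $u=k(x)$, $x(0)=0$, where $f$ and $k$ are $C^1$ and vanish at the origin. Let $C(s)$ be the transfer matrix of its linearization. Assume that, for some $J_0\in\mathcal J_\varphi$, the sensitivity $(I-J_0C(s))^{-1}$ is stable and vanishes at $s=0$.

If (3) holds for each plant $\varphi_h$ with $0<h\le1$, then $\gamma\ge\Lambda(\mathcal J_\varphi)$. If the controller is linear, the single plant $\varphi$ suffices.

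*Proof:* Let $\mathcal D$ be the linearized controller, which is a compact operator on $\mathscr L_2[0,T]$. For bounded $e$, we have $\mathcal C(he)/h\to\mathcal De$ uniformly as $h\to0$. The signal $he$ solves the loop with $w=\varphi_h(\mathcal C(he))-he$. So (3) gives
$$\|e-e'\|_T\le\gamma\|\varphi(\mathcal De)-\varphi(\mathcal De')-(e-e')\|_T,$$
which extends to $\mathscr L_2$ by density. For a linear controller this is (3) itself. Differentiating at a signal $b$ in a direction $a$, by dominated convergence, gives
$$\|a\|_T\le\gamma\|\varphi'(\mathcal Db)\mathcal Da-a\|_T.$$

The sensitivity assumption makes $J_0C(s)$ invertible for small $s\ne0$. Hence $J_0$ is invertible, and the range of $\mathcal D$ contains every smooth signal that vanishes near $t=0$. In particular, $\mathcal Db$ can approximate any step function. For values $J_i$ of $\varphi'$, it follows that
$$\|a\|_T\le\gamma\|J_{\sigma_n}\mathcal Da-a\|_T. \tag{11}$$

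A weakly null sequence of unit signals $a$ shows that $\gamma\ge1$. By increasing $\gamma$ slightly, we may assume $\gamma>1$. Given $\Delta e$, put $\Delta u=\mathcal D\Delta e$ and insert
$$a_n=\Delta e+\frac{\gamma^2}{\gamma^2-1}(J_{\sigma_n}-\bar J)\Delta u$$
into (11). Compactness gives $\mathcal Da_n\to\Delta u$, and the limit is (10). The proof of Theorem 3.1, applied to $\mathcal D$, now yields (6) for values of $\varphi'$. Jensen's inequality and continuity extend it to $\mathcal J_\varphi$. $\square$

### B. Application to Power System Frequency Control

In [1, Section III-A], the steady-state frequency deviation is $(\varphi(\eta)-w)/\beta$. Here $w$ is the load, $\beta>0$ is the frequency stiffness, and $\varphi=\sum_i\varphi_i$ is the sum of the $C^1$ allocation maps. Let $\kappa=\sup\varphi'/\inf\varphi'$. By Theorem 3.4 and the proof of Corollary 3.2, the incremental gain of the reduced dynamics from load to frequency is exactly
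$$\frac{\kappa+1}{2\beta\sqrt\kappa}.$$
This is the bound $\gamma^\star$ of [1], evaluated with tight slope bounds. It is attained for every choice of allocation maps. It cannot be lowered by replacing the integrator with another strictly proper rational compensator that stabilizes a nominal loop and has integral action.

## IV. Worst-Case Conservatism of LMI Synthesis

We now allow an arbitrary set $\mathcal J$. Note that $\gamma=\sec\theta$ gives $\gamma^2/(2-\gamma^2)=\sec2\theta$.

### A. A Dimension-Free Guarantee

**Theorem 4.1 (The LMI at Most Doubles the Angle).** Let $m,p$ be arbitrary. If $\gamma_{\rm opt}(\mathcal J)<\sqrt2$, then
$$\gamma_{\rm opt}\le\gamma_{\rm lmi}\le\frac{\gamma_{\rm opt}^2}{2-\gamma_{\rm opt}^2}.$$
If also $m=p$, then every $J_*\in\mathcal J$ is invertible, and (4) certifies this upper bound for Davison's gain $K=J_*^{-1}$.

For example, if some admissible controller achieves gain $1.2$, then the LMI certifies a pure integrator with gain below $2.58$. If $\gamma_{\rm lmi}=\infty$, no admissible controller achieves gain below $\sqrt2$.

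*Proof of Theorem 4.1:* Take an admissible controller with gain at most $\sec\theta$, where $0<\theta<\pi/4$. It suffices to show $\rho\le\sin2\theta$. In any real Hilbert space,
$$|z-v|\le|z+v|\tan\theta\iff|z\cos2\theta-v|\le|v|\sin2\theta, \tag{12}$$
because both statements reduce to $(|z|^2+|v|^2)\cos2\theta\le2\langle z,v\rangle$.

*Step #1 — Averaging in Time:* Let $(e_w,u_w)$ be the nominal response in (A3) to a constant $w$. For two such responses put $v=w-w'$, so that $J_0\Delta u-\Delta e=v$. For $J\in\mathcal J$, put $z=J\Delta u-\Delta e$. Lemma 3.3, with equal weights on $J$ and $J_0$, gives $\|z-v\|_T\le\|z+v\|_T\tan\theta$.

Let $U$ be the orthogonal complement of the common kernel of the matrices in $\mathcal J$. Let $k_T(w)$ be the projection onto $U$ of
$$\frac{\cos2\theta}{T}\int_0^T(u_w-u_0)\,dt.$$
By (12) and the Cauchy–Schwarz inequality,
$$|J(k_T(w)-k_T(w'))-(w-w')|\le|w-w'|\sin2\theta+T^{-1/2}\|\Delta e\|_T. \tag{13}$$

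*Step #2 — Extracting a Linear Gain:* The last term tends to zero. Since $\max_J|Ju|$ is a norm on $U$, each $k_T(w)$ stays bounded as $T\to\infty$. Choose a sequence of times along which $k_T(w)$ converges for every $w\in\mathbb Q^p$. By (13), the limit extends to a Lipschitz map $k$ on $\mathbb R^p$, which satisfies (13) without the last term. By Rademacher's theorem, $k$ is differentiable at some point. Its derivative $K$ there satisfies $\|JK-I\|\le\sin2\theta$ on $\mathcal J$.

*Step #3 — Square Plants:* By Theorem 3.1, inequality (6) holds with $\gamma=\sec\theta$. Equal weights on $J$ and $J_*$ give (12) with $z=Ju$ and $v=J_*u$. Taking $J=J_0$ shows that $J_*u=0$ forces $u=0$. Thus $\|JJ_*^{-1}\cos2\theta-I\|\le\sin2\theta$, and (4) holds with $K=J_*^{-1}$, $P=I\sec2\theta$ and gain $\sec2\theta$. Finally, let $\sec\theta\downarrow\gamma_{\rm opt}$. $\square$

Step #3 uses only (6) and the invertibility of $J_0$. So $\gamma_{\rm lmi}(\mathcal J_\varphi)\le\gamma^2/(2-\gamma^2)$ also holds for any $\gamma<\sqrt2$ achieved in the time-invariant setting of Theorem 3.4.

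### B. Sharpness

**Theorem 4.2 (Angle Doubling Is Sharp).** Let $0<\alpha\le\pi/4$ and $\alpha<\theta<\pi/2$. There exist $p$ and a $C^\infty$ map $\varphi:\mathbb R^p\to\mathbb R^p$, equal to the identity outside a compact set, such that:

(i) the controller (1) with $K=I$ is admissible and has gain at most $\sec\theta$ on $\Pi(\mathcal J_\varphi)$;

(ii) $\rho(\mathcal J_\varphi)\ge\sin2\alpha$, and hence $\gamma_{\rm lmi}(\mathcal J_\varphi)\ge\sec2\alpha$.

Letting $\alpha\uparrow\theta$ and using Theorem 4.1, we obtain
$$\sup\{\gamma_{\rm lmi}(\mathcal J):\gamma_{\rm opt}(\mathcal J)\le\gamma\}=\frac{\gamma^2}{2-\gamma^2},\qquad 1\le\gamma<\sqrt2,$$
where the supremum runs over all dimensions.

For $\gamma>\sqrt2$, take $\alpha=\pi/4$. Then no $K$ makes $\dot\eta=-\varphi(K\eta)+w$ infinitesimally contracting in any weighted Euclidean norm. By Remark 2.3, the LMI of [1] is infeasible for every linear fractional model of $\varphi$ and every multiplier.

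The construction places one planar distortion in many nearly orthogonal planes. Any vector has a significant component in only a few of them, as in the uncertainty principle for incoherent bases [16]. A nonquadratic storage function can adapt to those few planes, whereas a quadratic one must serve all of them at once.

*Proof of Theorem 4.2:* Put $s=\sin\alpha$ and $\delta=(\sin\theta-s)/32$.

*Step #1 — Planar Blocks:* Let $a=(1,0)^{\mathsf T}$ and
$$Q_\pm=s\begin{bmatrix}-\sin\alpha&\pm\cos\alpha\\ \pm\cos\alpha&\sin\alpha\end{bmatrix},\qquad A_\pm=\sec\alpha\,R(\pm\alpha)(I+Q_\pm).$$
Since $(I+Q_\pm)a=\cos\alpha\,R(\pm\alpha)a$, we have $A_\pm a=R(\pm2\alpha)a$. Both $Q_\pm$ and $I-\cos\alpha\,R(\mp\alpha)$ are $s$ times an orthogonal matrix. Hence, for $A\in\{I,A_\pm\}$ and all $x\in\mathbb R^2$,
$$|Ax-(I+Q_\pm)x|=s|Ax|,\qquad |Ax|\ge(1-s)|x|\ge|x|/4. \tag{14}$$

*Step #2 — The Plant:* Let $n$ be a power of two with $1+2\delta^{-2/\delta}\le\delta\sqrt n$, and let $p=2n$. Let $\{b_{i,+}\}$ be the standard basis of $\mathbb R^n$, and let $\{b_{i,-}\}$ be an orthonormal Hadamard basis. Then $|b_{i,+}^{\mathsf T}b_{j,-}|=n^{-1/2}$. For $\ell=(i,\pm)$, write $A_\ell=A_\pm$ and $Q_\ell=Q_\pm$, and define
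$$E_\ell=b_\ell^{\mathsf T}\otimes I_2,\qquad J_\ell=I+E_\ell^{\mathsf T}(A_\ell-I)E_\ell.$$
For either sign, the ranges of the $E_\ell^{\mathsf T}$ decompose $\mathbb R^p$ into orthogonal planes.

Choose points $x_\ell\in\mathbb R^p$ at mutual distances greater than two. Choose a smooth $\chi:[0,\infty)\to[0,1]$, equal to one near zero and to zero on $[1,\infty)$, with
$$|t\chi'(t)|\max_\ell\|J_\ell-I\|\le\delta.$$
For instance, take $\chi(t)=\chi_0(t^\nu)$ with a fixed cutoff $\chi_0$ and small $\nu>0$. Set
$$\varphi(u)=u+\sum_\ell\chi(|u-x_\ell|)(J_\ell-I)(u-x_\ell).$$
Then $\mathcal J_\varphi$ contains $I$ and every $J_\ell$. Each of its elements lies within $\delta$ of the convex hull of these matrices.

*Step #3 — Failure of Quadratic Storage:* Suppose $\|J_\ell K-I\|\le r$ for all $\ell$, where $0<r<1$. Then $K$ is invertible. With $M=(1-r^2)K^{-1}$, Lemma 2.2(i) gives $|J_\ell u-Mu|\le r|J_\ell u|$. Take $u=E_\ell^{\mathsf T}a$ and multiply by $E_\ell$ to obtain
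$$|R(\pm2\alpha)a-E_\ell ME_\ell^{\mathsf T}a|\le r.$$
The normalized partial trace $M_0=\frac1n\sum_iE_{i,\pm}ME_{i,\pm}^{\mathsf T}$ does not depend on the orthonormal basis, so it is the same for both signs. Averaging over $i$ shows that $M_0a$ is within $r$ of both points $R(\pm2\alpha)a$. These points are $2\sin2\alpha$ apart. Thus $r\ge\sin2\alpha$, which proves (ii).

*Step #4 — A Nonquadratic Storage Function:* For $u\ne0$, write $u_\ell=E_\ell u$ and $t_\ell=(|u_\ell|/|u|)^\delta\in[0,1]$. Define $W(0)=0$ and
$$W(u)=|u|^2+\sum_\ell t_\ell\,u_\ell^{\mathsf T}Q_\ell u_\ell.$$
This function is $C^1$ away from the origin and homogeneous of degree two, so it is $C^1$ everywhere. Omitting terms with $u_\ell=0$, the vector $y=\frac12\nabla W(u)$ is
$$y=u+\sum_\ell t_\ell E_\ell^{\mathsf T}Q_\ell u_\ell+\frac\delta2\sum_\ell t_\ell(u_\ell^{\mathsf T}Q_\ell u_\ell)\Big(\frac{E_\ell^{\mathsf T}u_\ell}{|u_\ell|^2}-\frac{u}{|u|^2}\Big).$$

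Fix an index $k$, and let $S=\{k\}\cup\{\ell:t_\ell\ge\delta\}$. Define
$$\tilde y=u+E_k^{\mathsf T}Q_ku_k+\sum_{\ell\in S\setminus\{k\}}t_\ell E_\ell^{\mathsf T}Q_\ell u_\ell.$$
We bound $y-\tilde y$ in three parts, using orthogonality within each of the two families of planes.

- The term with prefactor $\delta/2$ has norm at most $2\delta|u|$.
- The terms of the first sum with $\ell\notin S$ together have norm at most $2\delta|u|$.
- Replacing $t_k$ by one costs at most $\delta|u|$, since $x(1-x^\delta)\le\delta x\ln(1/x)\le\delta$ on $(0,1]$.

Therefore $|y-\tilde y|\le5\delta|u|$.

Since $\sum_\ell|u_\ell|^2=2|u|^2$, the set $S$ has at most $1+2\delta^{-2/\delta}\le\delta\sqrt n$ elements. Let $E_S$ be the matrix obtained by stacking the $E_\ell$ with $\ell\in S$. Gershgorin's theorem, applied to the Gram matrix of the corresponding $b_\ell$, gives $\|E_S\|^2\le1+\delta$.

Let $z=u+E_k^{\mathsf T}(A-I)u_k$ with $A\in\{I,A_k\}$, so that $z$ is $u$ or $J_ku$. Then $|z|^2=|u|^2-|u_k|^2+|Au_k|^2$, and $|u|\le4|z|$ by (14). Also by (14), we can write $z-\tilde y=\sum_{\ell\in S}E_\ell^{\mathsf T}g_\ell$, where $|g_k|=s|Au_k|$ and $|g_\ell|\le s|u_\ell|$ for $\ell\ne k$. Consequently,
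$$|z-\tilde y|^2\le(1+\delta)s^2\big(|Au_k|^2-|u_k|^2+|E_Su|^2\big)\le(1+\delta)s^2\big(|z|^2+\delta|u|^2\big).$$
Combining the estimates gives
$$|z-y|\le\Big(s\sqrt{(1+\delta)(1+16\delta)}+20\delta\Big)|z|\le(s+30\delta)|z|. \tag{15}$$

*Step #5 — The Gain Bound:* Define $\theta_1\in(0,\theta)$ by $\sin\theta_1=s+30\delta$. Put $V=W/\cos^2\theta_1$ and $c=\frac12\nabla V(u)$. By (15) and Lemma 2.2(i),
$$|Ju-c|\le(s+30\delta)|c|$$
for $J=I$ and every $J=J_k$, and hence on their convex hull.

The case $J=I$ gives $|u|\le2|c|$ and $2u^{\mathsf T}c\ge|u|^2$. Euler's identity then gives $V(u)=u^{\mathsf T}c\ge|u|^2/2$. By Step #2, every $J\in\mathcal J_\varphi$ satisfies
$$|Ju-c|\le(s+32\delta)|c|=|c|\sin\theta.$$
Lemma 2.2(ii) gives the gain bound, and (A3) holds with $J_0=I$. This proves (i). $\square$

**Remark 4.3 (Higher Order Does Not Rescue Quadratic Storage).** Consider a linear controller $\dot x=A_cx+B_ce$, $u=C_cx$ with zero-error equilibria $x=Nw$, so that $A_cN=0$ and $J_0C_cN=I$. Suppose the storage function $x^{\mathsf T}Px$ certifies gain $\sec\theta$ for all $J\in\mathcal J$. At $x=N\xi$, its dissipation inequality is condition (a) of Lemma 2.2, with $z=JC_cN\xi$ and $c=M\xi$, where $M=-B_c^{\mathsf T}PN$. Condition (b) at $J_0$ makes $M$ invertible, and then $\|JC_cNM^{-1}-I\|\le\sin\theta$. So no quadratic certificate for such a controller, of any order, improves on $\gamma_{\rm lmi}$. $\square$

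## V. Conclusions

For the reduced model with an additive disturbance, we have quantified how much any admissible controller can gain over the LMI design of [1]. It gains nothing on the three uncertainty classes of Corollary 3.2. In general, an optimal gain $\gamma<\sqrt2$ is overestimated by at most the sharp bound $\gamma^2/(2-\gamma^2)$. Above $\sqrt2$ the LMI can be infeasible, even when a plain integrator achieves the gain in question.

Two questions remain open. The examples in Theorem 4.2 have very large dimension, and we do not know the worst case for a fixed number of outputs. We also do not know for which square sets $\mathcal J$ the lower bound $\Lambda(\mathcal J)$ can be approached by admissible controllers.
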